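\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{On the Admissibility of $\alpha$-Posteriors\\ and Their Variational Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under misspecification, $\alpha$-posteriors and their variational approximations can be closer to the true posterior, in Kullback-Leibler (KL) divergence, than the usual posterior is. We ask when some other report is closer still, whatever the true likelihood may be. In linear regression with a product prior, we show that the mean-field approximation is admissible if and only if the design has full rank and the evidence lower bound is concave in the variational means. In that case it is the exact posterior of an explicit model. Otherwise one fixed reweighting lowers its expected KL divergence under every true model. The gain is proportional to the dimension when the Hessian at a typical point has a positive fraction of eigenvalues of the wrong sign, and for uniformly random designs it is achieved by another product distribution. For spike-and-slab priors we find the critical value of $\alpha$ and the exact order of the gain. We also determine the admissible $\alpha$-posteriors in exponential families. With $p$ regressors and unknown variance, the condition is $\alpha n\ge p$.
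\end{abstract}

\section{Introduction}

Raising the likelihood to a power $\alpha$ is a common safeguard against misspecification \citep{GvO,BPY,MD}, and the resulting $\alpha$-posterior is often replaced by a variational approximation \citep{AR}. Building on \citet{Gus}, \citet{AMRV} measure the robustness of these procedures by the KL divergence from the true posterior to the reported one. Their Gaussian limits show that, for a given misspecification, a suitable $\alpha<1$ improves on $\alpha=1$.

We study a question that this criterion raises. The best $\alpha$ depends on a misspecification that the statistician does not know. Can she improve on the $\alpha$-posterior, or on its variational approximation, \emph{without knowing anything} about the true likelihood? In other words, are these procedures admissible? We keep the prior fixed, average the divergence over the data, and allow every true likelihood. The usual posterior is admissible, because it is the true posterior when the model is right. That argument is lost once the likelihood is tempered or the posterior is approximated.

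Our starting point is a dichotomy (Proposition \ref{prop}). Each procedure has a number $\Delta\ge0$, the least divergence it can achieve over all true models. If $\Delta=0$, the procedure is admissible. If not, multiplying its output by one fixed function of the parameter, and renormalizing, lowers the divergence by at least $\Delta$ under every true model. We prove three main results about $\Delta$.

The first concerns $\alpha$-posteriors in exponential families (Theorem \ref{thm:exp}). Admissibility does not depend on the prior, and it can fail in familiar models. In linear regression with $p$ regressors and unknown variance, it holds exactly when $\alpha n\ge p$. For $n$ Bernoulli trials, it holds exactly when $1/\alpha$ is an integer dividing $n$. In logistic regression with generic covariates, it holds only for $\alpha=1$.

The second, and central, result concerns mean-field approximations in linear regression with known variance (Theorem \ref{thm:mf}). Here every $\alpha$-posterior is admissible. For a full-rank design, its approximation is admissible \emph{if and only if the evidence lower bound (ELBO) is concave} in the variational means. Thus a condition usually imposed to make the optimization tractable has an exact statistical meaning. It follows that the log-concave priors are the only i.i.d.\ priors for which the approximation is admissible for all full-rank designs.

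The third result shows that the gain can be large (Theorem \ref{thm:high}). If concavity fails in a positive fraction of directions at a typical point, then $\Delta$ is at least a constant times $p$. For uniformly random designs, a gain of this order is obtained by recalibrating each marginal, without leaving the mean-field family.

We illustrate the last two results with the spike-and-slab prior (Theorem \ref{thm:ss}). The approximation is admissible exactly up to a critical $\alpha$, which is of order $1/n$. For fixed $\alpha$ and a fixed nonsingular, non-diagonal correlation matrix, $\Delta$ has exact order $(\log n)^{3/2}/\sqrt n$. When $p$ is proportional to $n$ and the signal is strong, it has order $p$.

\subsection{Related Work}

Recent work on $\alpha$-posteriors treats their predictive performance \citep{MFFK} and data-driven tempering \citep{RAR}. Closer to our question, \citet{MT} show that a loss-based posterior is an ordinary posterior exactly when the scaled loss is a negative log-likelihood up to a function of the data. Theorem \ref{thm:exp} decides when a suitable function of the data, or more generally a suitable base measure, exists for a tempered exponential family. Its condition involves the set of convolution powers studied by \citet{Jor}.

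The ideas behind Proposition \ref{prop} are known. An updating rule is Bayesian for some model when the prior is a mixture of its outputs \citep{SY,BH}. In finite settings, \citet{BP} derive a dominance argument for conditioning from a condition of this kind. Our reweighting is the likelihood ratio against the reverse information projection \citep{Li,GHK,LRR}, and part (ii) of the proposition follows that literature. Our contribution is to determine when $\Delta$ vanishes for tempered and variational procedures, and how large it is otherwise.

For mean-field regression, \citet{MS} and \citet{LMY} give conditions under which the approximation is accurate. \citet{Qiu} derives its behavior for Gaussian designs with $p$ proportional to $n$. He assumes strong convexity, and gives sufficient conditions for it that include spike-and-slab priors with a weak signal. \citet{GJM} link negative curvature of the mean-field free energy to incorrect inference in synchronization and topic models, and \citet{CFLM} study a corrected free energy for regression. These papers evaluate the approximation against a given posterior or under a given sampling model. We know of no earlier result showing that concavity is necessary for admissibility, or giving an improvement that holds under every sampling model.

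\subsection{Organization}

Section \ref{sec:frame} sets up the decision problem. Section \ref{sec:adm} characterizes admissibility, and Section \ref{sec:high} studies the gain in high dimensions. Section \ref{sec:ex} treats Gaussian and spike-and-slab priors. Section \ref{sec:end} discusses limitations. All proofs are in the appendices.

\section{Notation and General Framework}\label{sec:frame}

\subsection{Notation and Definitions}

We write $\K(P\|Q)$ for the KL divergence, $d_{\rm TV}$ for the total variation distance, and $P(g)$ for $\int g\,dP$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\succeq$ the positive semidefinite order. The Laplace transform of a nonnegative measure $h$ is $\theta\mapsto\int e^{\theta^\top t}h(dt)$. We call a probability measure \emph{non-singular} if it is not concentrated on a Lebesgue null set. Spike-and-slab distributions are non-singular.

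\subsection{True Models and Reporting Rules}

The parameter space $\Theta$ and the sample space $\mathcal X$ are Borel subsets of Euclidean spaces, and $\pi$ is a prior on $\Theta$. A \emph{rule} $Q$ is a Markov kernel that reports a distribution $Q_x$ on $\Theta$ for each data set $x$. Given a working likelihood $f_n$ and $\alpha>0$, the rules of interest are
\begin{equation}\label{eq:rules}
\pi_{n,\alpha}(d\theta\,|\,x)\propto f_n(x\,|\,\theta)^\alpha\,\pi(d\theta),
\qquad
\widetilde\pi_{n,\alpha}(\cdot\,|\,x)\in\mathop{\arg\min}_{q\ \text{a product measure}}\K\big(q\,\|\,\pi_{n,\alpha}(\cdot\,|\,x)\big).
\end{equation}

A \emph{true model} $G$ is any Markov kernel from $\Theta$ to $\mathcal X$, with nuisance parameters integrated out. Together with $\pi$, it determines a joint law $P_G$, a law $m_G$ for the data, and a true posterior $\pi^G(\cdot\,|\,x)$. The risk of $Q$ is
\[
r(G,Q)\equiv\int\K\big(\pi^G(\cdot\,|\,x)\,\|\,Q_x\big)\,m_G(dx).
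\]
The criterion of \citet{AMRV} mixes the divergences under a true model $G$ and under the working model $G_0$. If both models use the prior $\pi$ for $\theta$, and each divergence is averaged over the data of its own model, that criterion becomes $\epsilon_n r(G,Q)+(1-\epsilon_n)r(G_0,Q)$. A rule that lowers $r$ under all true models therefore lowers it for every form of misspecification and every probability $\epsilon_n$.

We call $Q$ \emph{admissible} if no rule $Q'$ satisfies $r(G,Q')\le r(G,Q)$ for all $G$ with strict inequality for some $G$. We call $Q$ \emph{exact} if $r(G,Q)=0$ for some $G$.

\subsection{The Uniform Gain}

Define $\Delta(Q)\equiv\inf_G r(G,Q)$. Since risks are nonnegative, no rule can improve on $Q$ by more than $\Delta(Q)$ under all true models. For a probability measure $m$ on $\mathcal X$, write $mQ\equiv\int Q_x\,m(dx)$.

\begin{proposition}\label{prop}
Suppose $Q_x\ll\pi$ for every $x$.
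\begin{enumerate}
\item[(i)] $\Delta(Q)=\inf_m\K(\pi\,\|\,mQ)$, and $Q$ is exact if and only if $\pi=mQ$ for some $m$.
\item[(ii)] If $\Delta(Q)<\infty$, there is a function $c:\Theta\to(0,\infty)$ such that the rule $Q^c_x(d\theta)\propto c(\theta)Q_x(d\theta)$ satisfies $r(G,Q^c)\le r(G,Q)-\Delta(Q)$ for every $G$.
\item[(iii)] $Q$ is admissible if and only if $\Delta(Q)=0$.
\end{enumerate}
\end{proposition}

We therefore call $\Delta(Q)$ the \emph{uniform gain}. If $Q$ is an $\alpha$-posterior, then $Q^c$ is the $\alpha$-posterior for the possibly improper prior $c\pi$. So an inadmissible $\alpha$-posterior is improved by changing the prior, although the prior was correct.

\section{Admissibility of $\alpha$-posteriors and their Variational Approximations}\label{sec:adm}

\subsection{Admissibility of $\alpha$-posteriors}

\begin{assumption}\label{A1}
The working model is an exponential family $f_n(x\,|\,\theta)=\exp\{\theta^\top S(x)-\Psi(\theta)\}$ on an open convex set $\Theta$. The set $\mathcal X$ is closed, and $S$ is continuous with closed range. The prior is non-singular, and the $\alpha$-posterior is well defined for every $x$.
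\end{assumption}

\begin{theorem}\label{thm:exp}
Under Assumption \ref{A1}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\pi_{n,\alpha}$ is admissible;
\item[(ii)] $\pi_{n,\alpha}$ is exact;
\item[(iii)] $e^{\alpha\Psi}$ is, on $\Theta$, the Laplace transform of a measure concentrated on $\alpha S(\mathcal X)$.
\end{enumerate}
Moreover, suppose that $\Psi=n\psi$, that $\psi$ and $\pi$ are fixed, and that $n\alpha_n\to a<\infty$. If $e^{a\psi}$ is not a Laplace transform on $\Theta$, then $\liminf_n\Delta(\pi_{n,\alpha_n})>0$.
\end{theorem}

Tempering is often described as replacing the sample size $n$ by $\alpha n$. The theorem says that admissibility requires this description to be exact: a sufficient statistic for $\alpha n$ observations must exist, and the data must be able to produce its values. The last statement covers powers of order $1/n$, such as those of \citet{MD}.

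\begin{corollary}\label{cor:exp}
Suppose the prior is non-singular and the $\alpha$-posterior is always well defined. Then it is admissible:
\begin{enumerate}
\item[(a)] in Gaussian linear regression with unknown variance and a design of full column rank $p<n$, if and only if $\alpha n\ge p$;
\item[(b)] for $n$ Bernoulli trials, if and only if $1/\alpha$ is an integer dividing $n$;
\item[(c)] in logistic regression with nonzero covariates $w_1,\dots,w_n$ such that $w_i\neq\pm w_j$ for $i\neq j$, if and only if $\alpha=1$.
\end{enumerate}
\end{corollary}

In (b), the $\alpha$-posterior is the true posterior when each of $\alpha n$ trials has been recorded $1/\alpha$ times.

\subsection{Admissibility of Variational Approximations}\label{sec:mf}

\begin{assumption}\label{A2}
The working model is $Y\sim\mathcal N(W\theta,\sigma^2I_n)$, where $\sigma$ is known and the $n\times p$ matrix $W$ has no zero column. The prior is $\pi=\pi_1\otimes\dots\otimes\pi_p$, with each $\pi_j$ non-singular.
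\end{assumption}

Here $\pi_{n,\alpha}$ is the true posterior for noise variance $\sigma^2/\alpha$. Any inadmissibility is therefore due to the approximation. Put
\[
A\equiv\frac{\alpha W^\top W}{\sigma^2},\qquad b\equiv\frac{\alpha W^\top Y}{\sigma^2},\qquad a_j\equiv A_{jj},\qquad D\equiv\diag(a_j),\qquad R\equiv D^{-1/2}AD^{-1/2}.
\]
The matrix $R$ is the uncentered correlation matrix of the regressors. For $t\in\R^p$, let $q_t$ be the product of the probability measures
\[
\exp\{t_j\theta_j-a_j\theta_j^2/2-\kappa_j(t_j)\}\,\pi_j(d\theta_j),
\]
where $\kappa_j$ is the log normalizing constant. This is the conditional law of $\theta\sim\pi$ given $T=t$, where
\begin{equation}\label{eq:T}
T\equiv D\theta+D^{1/2}Z,\qquad Z\sim\mathcal N(0,I_p)\ \text{independent of }\theta .
\end{equation}
In particular $\E\,q_T=\pi$. The mean of $q_t$ is $\mu(t)\equiv(\kappa_j'(t_j))_j$. Its rescaled variances are $V_j(t_j)\equiv a_j\kappa_j''(t_j)$, and we set $\overline V_j\equiv\sup V_j\in(0,\infty]$.

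The map $t\mapsto\mu(t)$ is a bijection from $\R^p$ onto an open box. In terms of $\mu=\mu(t)$, the ELBO equals $b^\top\mu-F(\mu)$ up to a constant, as does $-\K(q_t\|\pi_{n,\alpha})$, where
\[
F(\mu)\equiv\sum_j\kappa_j^*(\mu_j)+\tfrac12\mu^\top(A-D)\mu
\]
and $\kappa_j^*$ is the convex conjugate. Concavity of the ELBO thus does not depend on $Y$. The Hessian of $F$ is $D^{1/2}H(t)D^{1/2}$, where
\[
H(t)\equiv\diag\big(1/V_j(t_j)\big)+R-I .
\]
We call $t$ \emph{stable} for $Y$ if it satisfies the first- and second-order conditions
\begin{equation}\label{eq:stable}
b=t+(A-D)\mu(t),\qquad H(t)\succeq0 .
\end{equation}
A \emph{mean-field rule} is a rule $Y\mapsto q_{t(Y)}$ with $t(Y)$ stable for $Y$. This includes $\widetilde\pi_{n,\alpha}$, by Lemma \ref{lem:mf}, and any algorithm that returns a local maximum of the ELBO.

\begin{theorem}\label{thm:mf}
Under Assumption \ref{A2}, the following are equivalent for any mean-field rule $Q$:
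\begin{enumerate}
\item[(i)] $Q$ is admissible;
\item[(ii)] $Q$ is exact;
\item[(iii)] $W$ has rank $p$ and the ELBO is concave in $\mu$;
\item[(iv)] $R$ is nonsingular and $R\succeq\diag(1-1/\overline V_j)$.
\end{enumerate}
If they hold, $Q$ is the true posterior of the model
\begin{equation}\label{eq:true}
Y=WA^{-1}\big\{T+(A-D)\mu(T)\big\}+\xi,
\end{equation}
where $T$ is given by \eqref{eq:T} and $\xi$ is any independent noise orthogonal to the columns of $W$. If they fail, one bounded function $c$ gives a positive uniform improvement $Q^c$ for all mean-field rules $Q$.
\end{theorem}

The idea of the proof is that $\E\,q_T$ is the only way to write $\pi$ as a mixture of the $q_t$, and that $T$ has full support. So an admissible rule must report \emph{every} $q_t$ for some data set. If the ELBO is not concave, the rule avoids an open set of values of $t$, whatever the data. The function $c$ compensates for the missing reports.

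\begin{corollary}\label{cor:lc}
Under Assumption \ref{A2}, let $n\ge p\ge2$ and $\pi_j=\pi_0$ for all $j$, and fix $\alpha$. Then $\widetilde\pi_{n,\alpha}$ is admissible for every design of rank $p$ if and only if $\pi_0$ is log-concave.
\end{corollary}

For other priors, tempering can restore admissibility. If each $\pi_j$ is supported on an interval of length $L$, then $\overline V_j\le a_jL^2/4$. Condition (iv) then holds for any full-rank design once $\alpha$ is small enough.

\section{The Uniform Gain in High Dimensions}\label{sec:high}

Theorem \ref{thm:mf} detects a failure of concavity at any point, however unlikely. We now show that failure at typical points has a cost proportional to the dimension. Let $N_\varepsilon(t)$ be the number of eigenvalues of $H(t)$ below $-\varepsilon$.

\begin{theorem}\label{thm:high}
Suppose Assumption \ref{A2} holds with $\pi_j=\pi_0$ and $a_j=a$ for all $j$, and let $\varepsilon\in(0,1)$. There is $\delta>0$, depending only on $(\pi_0,a,\varepsilon)$, with the following properties.
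\begin{enumerate}
\item[(a)] For all $n$ and $p$, and every design with $\|R\|\le1/\varepsilon$ and
\begin{equation}\label{eq:index}
\E\,N_\varepsilon(T)\ge\varepsilon p,
\end{equation}
every mean-field rule has $\Delta(Q)\ge\delta p$.
\item[(b)] There are bounded positive functions $c_1,\dots,c_k$ on $\R$, depending only on $(\pi_0,a,\varepsilon)$, as follows. Let $n,p\to\infty$, let the columns of $W$ have independent uniform directions, and suppose \eqref{eq:index} holds with the expectation taken over $W$ as well. With probability tending to one over $W$, every mean-field rule $Q$ admits an index $i(Y)$ such that the product measure
\[
Q'_Y(d\theta)\propto\prod_{j=1}^p c_{i(Y)}(\theta_j)\,Q_Y(d\theta)
\]
satisfies $r(G,Q')\le r(G,Q)-\delta p$ for every true model $G$.
\end{enumerate}
\end{theorem}

Holding $a$ fixed means that the prior scale is comparable to the standard error of a coefficient. Condition \eqref{eq:index} involves no data and can be checked by simulation. Part (b) shows that independence of the reported coordinates does not account for the loss. Maximizing the ELBO selects a product distribution that is worse than another product distribution under every true model.

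The difficulty in (a) is that $c$ must be a function of $\theta$, whereas stability constrains $t$. We construct from $\theta$ a nearly unbiased estimator of a spectral statistic associated with $H(t)$. We then show that it has bounded differences, with a bound free of $p$.

\section{Illustrative Example}\label{sec:ex}

Let the columns of $W$ have a common norm, so that $a_j=a$. With the usual standardization, $a=\alpha n/\sigma^2$.

\subsection{Gaussian prior}

For $\pi=\mathcal N(0,I_p)$, the mean-field rule reports $\mathcal N\big((I+A)^{-1}b,\ I/(1+a)\big)$. This is the Gaussian mean-field approximation studied by \citet{AMRV}. Its uniform gain is
\[
\Delta=\frac{p-\mathrm{rank}(W)}{2}\,\big\{a-\log(1+a)\big\}.
\]
Indeed, the reported mean ranges over the row space of $W$. On the null space, every mixture of reports has covariance $I/(1+a)$ and is centered Gaussian, which gives the lower bound. Gaussian mixing with variance $a/(1+a)$ on the row space attains it. So, despite its understated variances, the approximation cannot be uniformly improved for a full-rank design.

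\subsection{Spike-and-slab prior}

Now let $\pi_j=(1-w)\delta_0+w\mathcal N(0,1)$ with $w\in(0,1)$, as in \citet{CS}. Write $\overline V(a)$ for the common value of the $\overline V_j$.

\begin{theorem}\label{thm:ss}
\begin{enumerate}
\item[(a)] The function $\overline V$ increases continuously and strictly from $0$ to $\infty$. For nonsingular $R\ne I$, define $a_c$ by $\overline V(a_c)=1/(1-\lambda_{\min}(R))$. A mean-field rule is admissible if and only if $a\le a_c$.
\item[(b)] For fixed $p$ and fixed nonsingular $R\neq I$,
\[
\Delta(\widetilde\pi_{n,\alpha})\asymp\frac{(\log a)^{3/2}}{\sqrt a}\qquad\text{as }a\to\infty .
\]
\item[(c)] Fix $\Lambda\ge1$ and $s>0$. For every sufficiently large $a$, there is $\varepsilon>0$ such that \eqref{eq:index} holds for all designs with $\|R\|\le\Lambda$ and $\|R-I\|_F^2\ge sp$. For that $a$, we have $\Delta(\widetilde\pi_{n,\alpha})\asymp p$ uniformly over these designs. If $p/n$ has a limit in $(0,\infty)$, Theorem \ref{thm:high}(b) applies for every sufficiently large $a$.
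\end{enumerate}
\end{theorem}

With standardized columns, (a) requires $\alpha\le a_c\sigma^2/n$. The threshold can be low. If $w=0.01$ and some pair of regressors has correlation $1/2$, then \eqref{eq:Vbar} below gives $a_c<2$.

The correction behind (b) is explicit. When one coefficient is estimated to be large, the optimizer never leaves a correlated coefficient near its inclusion threshold. Effects of about $\sqrt{\log a}$ standard errors then receive too little mass, and the correction gives them more.

\section{Concluding Remarks and Discussion}\label{sec:end}

In the models we studied, an $\alpha$-posterior or a mean-field approximation is either the true posterior of some model or can be improved under all of them. For mean-field regression with a full-rank design, concavity of the ELBO separates the two cases.

We allowed every true likelihood. This makes inadmissibility a strong conclusion and admissibility a modest one, since a model such as \eqref{eq:true} need not be plausible. We also took the prior to be correct. That can be relaxed: our improvements rest on pointwise inequalities $Q'_x\ge cQ_x$, so by Lemma \ref{lem:gain} they persist under any true prior $\pi'$ with $0<\pi'(\log c)<\infty$.

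A positive gain can be small. We have not bounded it for $\alpha$-posteriors with $\alpha$ fixed, and the constant $\delta$ in Theorem \ref{thm:high} is not explicit. We also do not know a necessary and sufficient condition for a gain of order $p$. The Gaussian example shows that rank deficiency produces one without any negative curvature.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Proposition \ref{prop}}

\textbf{Part (i).} Let $m\otimes Q$ be the joint law under which $x\sim m$ and $\theta\sim Q_x$. Let $G^m$ be a version of its conditional law of $x$ given $\theta$. The chain rule, applied in both orders, gives
\begin{equation}\label{eq:chain}
\K(P_G\|m\otimes Q)=\K(m_G\|m)+r(G,Q)=\K(\pi\|mQ)+\int\K(G_\theta\|G^m_\theta)\,\pi(d\theta).
\end{equation}
Taking $m=m_G$ gives $r(G,Q)\ge\K(\pi\|m_GQ)$. Taking $G=G^m$ gives $r(G^m,Q)\le\K(\pi\|mQ)$. Both claims follow.

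\medskip\noindent\textbf{Part (ii).} Let $m_k$ be a minimizing sequence in (i), and let $\rho_k\equiv d(m_kQ)/d\pi$, so that $\pi(\log\rho_k)\to-\Delta$. Since $(\rho_k+\rho_l)/2$ is also the density of a mixture,
\[
\pi\Big(\log\cosh\frac{\log\rho_k-\log\rho_l}{2}\Big)\le-\Delta-\frac{\pi(\log\rho_k)+\pi(\log\rho_l)}2\to0 .
\]
By Jensen's inequality, $\log\rho_k$ is Cauchy in $L^1(\pi)$. Call its limit $\log\rho$, and put $c\equiv1/\rho$. Then $\pi(\log c)=\Delta$.

Fix $x$ and let $s\equiv dQ_x/d\pi$. For $\lambda\in(0,1)$ we have $\pi(\log\{(1-\lambda)\rho_k+\lambda s\})\le-\Delta$. The integrand is $1$-Lipschitz in $\log\rho_k$, so in the limit $\pi(\log\{1+\lambda(cs-1)\})\le0$. Divide by $\lambda$ and let $\lambda\downarrow0$. Monotone convergence gives $Q_x(c)\le1$. Hence $Q^c_x\ge cQ_x$, and Lemma \ref{lem:gain} applies.

\medskip\noindent\textbf{Part (iii).} If $0<\Delta<\infty$, then $Q$ is inadmissible by (ii). If $\Delta=\infty$, it is dominated by the rule that always reports $\pi$.

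Suppose $\Delta=0$ and $r(G,Q')\le r(G,Q)$ for all $G$. We show that $Q'_x=Q_x$ for each $x$. By Pinsker's inequality and the argument in (ii), $\log\rho_k\to0$ in $L^1(\pi)$. Let $u$ be a bounded probability density with respect to $\pi$. For small $\eta>0$, put $\pi_\eta\equiv(1-\eta u)\pi/(1-\eta)$. The joint law
\[
(1-\eta)\,\pi_\eta\otimes G^{m_k}+\eta\,(u\pi)\otimes\delta_x
\]
has $\theta$-marginal $\pi$, so it equals $P_{G_k}$ for some true model $G_k$. Apply \eqref{eq:chain} with $m=(1-\eta)m_k+\eta\delta_x$. Joint convexity of $\K$ gives
\[
r(G_k,Q)\le\K(\pi_\eta\|m_kQ)+\eta\,\K(u\pi\|Q_x).
\]
The first term tends to $\K(\pi_\eta\|\pi)=O(\eta^2)$ as $k\to\infty$. Under $G_k$ the data equal $x$ with probability at least $\eta$. Pinsker's inequality and the triangle inequality therefore give
\[
\eta\,d_{\rm TV}(Q_x,Q'_x)^2\le r(G_k,Q)+r(G_k,Q')\le2r(G_k,Q).
\]
Letting $k\to\infty$ and then $\eta\to0$ yields $d_{\rm TV}(Q_x,Q'_x)^2\le2\K(u\pi\|Q_x)$. Finally take $u\propto\min(s,M)$ and let $M\to\infty$. \qed

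\subsection{Proof of Theorem \ref{thm:exp} and Corollary \ref{cor:exp}}

Let $Q=\pi_{n,\alpha}$ and $Z(t)\equiv\int e^{\theta^\top t-\alpha\Psi(\theta)}\pi(d\theta)$. For any $m$,
\begin{equation}\label{eq:mix}
\frac{d(mQ)}{d\pi}(\theta)=e^{-\alpha\Psi(\theta)}\int e^{\theta^\top t}h(dt),
\end{equation}
where $Z(t)h(dt)$ is the law of $\alpha S(x)$ under $m$.

If (iii) holds with a measure $h$, then $Zh$ has mass one by Fubini's theorem. A continuous map on a $\sigma$-compact metric space has a Borel right inverse on its range, so $Zh$ is the law of $\alpha S(x)$ under some $m$. Then $mQ=\pi$, which gives (ii). Proposition \ref{prop} shows that (ii) implies (i).

If (i) holds, Pinsker's inequality gives a sequence of densities \eqref{eq:mix} tending to one in $L^1(\pi)$. A subsequence converges $\pi$-almost everywhere, and hence on a set of positive Lebesgue measure. Lemma \ref{lem:laplace} with $L=e^{\alpha\Psi}$ gives (iii). For the last statement, suppose $\Delta(\pi_{n,\alpha_n})\to0$ along a subsequence. The same argument with $L=e^{a\psi}$ shows that $e^{a\psi}$ is a Laplace transform.

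\medskip\noindent\textbf{Corollary \ref{cor:exp}(a).} The natural parameters are $\omega=1/\sigma^2$ and $\beta=\omega(W^\top W)^{1/2}\theta$. We have
\[
\Psi=\frac{\|\beta\|^2}{2\omega}-\frac n2\log\omega,\qquad
\alpha S(\mathcal X)=\Big\{\Big(u,-\frac{\|u\|^2}{2\alpha}-v\Big):u\in\R^p,\ v\ge0\Big\}.
\]
So (iii) asks for a measure $h$ on $\R^p\times[0,\infty)$ with
\[
\int e^{\beta^\top u-\omega\|u\|^2/(2\alpha)-\omega v}\,h(du,dv)=\omega^{-\alpha n/2}e^{\alpha\|\beta\|^2/(2\omega)} .
\]
By uniqueness of Laplace transforms in $\beta$, this is equivalent to
\[
\int_{v\ge0}e^{-\omega v}\,h(du,dv)=(2\pi\alpha)^{-p/2}\,\omega^{(p-\alpha n)/2}\,du\qquad\text{for all }\omega>0 .
\]
The left side is nonincreasing in $\omega$, which forces $\alpha n\ge p$. If $\alpha n>p$, take $h\propto v^{(\alpha n-p)/2-1}du\,dv$. If $\alpha n=p$, take $h\propto du\,\delta_0(dv)$.

\medskip\noindent\textbf{Corollary \ref{cor:exp}(b).} Since $S(\mathcal X)$ is finite, (iii) makes $(1+e^\theta)^{\alpha n}$ the restriction of an entire function. Its order of vanishing at $\mathrm i\pi$ is $\alpha n$, which must be an integer. The measure $h$ then has support $\{0,\dots,\alpha n\}$. This set lies in $\alpha\{0,\dots,n\}$ exactly when $1/\alpha$ is an integer.

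\medskip\noindent\textbf{Corollary \ref{cor:exp}(c).} Choose $u$ so that the numbers $\lambda_i\equiv w_i^\top u$ have distinct nonzero absolute values. Let $E(z)\equiv\prod_i(1+e^{\lambda_iz})$. This function has no zero in the strip $|\mathrm{Im}\,z|<\pi/\max|\lambda_i|$ and has a simple zero on its boundary. Under (iii), $E^\alpha$ extends to an entire function, so $\alpha$ is an integer.

Put $s_0\equiv\sum_i\min(\lambda_i,0)$ and $\lambda\equiv\min|\lambda_i|$. The expansion of $E^\alpha$ contains the exponent $\alpha s_0+\lambda$. The two smallest points of $\alpha u^\top S(\mathcal X)$ are $\alpha s_0$ and $\alpha s_0+\alpha\lambda$. Hence $\alpha=1$. Conversely, the usual posterior is exact. \qed

\subsection{Proof of Theorem \ref{thm:mf} and Corollary \ref{cor:lc}}

The ELBO is concave exactly when $H(t)\succeq0$ for all $t$. The coordinates of $t$ vary freely, so (iii) and (iv) are equivalent. Proposition \ref{prop} shows that (ii) implies (i). Two claims complete the proof.

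\medskip\noindent\textbf{Claim 1: (iii) implies (ii).} We first show that $t\mapsto t+(A-D)\mu(t)$ is injective. Suppose two points have the same image $b$, and choose $Y$ corresponding to $b$. Their means both minimize the convex function $F(\mu)-b^\top\mu$. This function is real analytic, so it is constant on the whole chord of the box of means through the two minimizers.

Up to an additive constant, the function is at least $\alpha\|Y-W\mu\|^2/(2\sigma^2)$, by \eqref{eq:elbo}. Since $W$ has rank $p$, the chord is bounded. As $\mu$ approaches one of its endpoints, some $|t_j|$ tends to infinity. But every point of the chord is a minimizer and satisfies $t=b-(A-D)\mu$, which is bounded. This is a contradiction.

Under \eqref{eq:true} we have $b=T+(A-D)\mu(T)$. By injectivity, $Y$ determines $(T,\xi)$ and $t(Y)=T$. The true posterior is therefore $q_T=Q_Y$.

\medskip\noindent\textbf{Claim 2: if (iii) fails, one bounded $c$ improves every mean-field rule.} Let $\mathcal T$ be the set of points that are stable for some $Y$. As $b$ ranges over the range of $A$,
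\[
\mathcal T=\{t:H(t)\succeq0,\ \ t-D\mu(t)\in\mathrm{range}(A)\},
\]
which is closed. We check that $\mathcal T\ne\R^p$. This is clear if the ELBO is not concave. Otherwise $Au=0$ for some $u\neq0$. If $\mathcal T=\R^p$, then $\sum_ju_j\{t_j-a_j\kappa_j'(t_j)\}=0$ for all $t$. For $j$ with $u_j\ne0$, this gives $\kappa_j''\equiv1/a_j$. Then $e^{-a_j\theta^2/2}\pi_j(d\theta)$ is proportional to a Gaussian law with variance $1/a_j$. So $\pi_j(d\theta)\propto e^{\beta\theta}d\theta$ on $\R$ for some $\beta$, which is impossible for a probability measure.

We can thus choose nonzero, nonnegative, continuous functions $f_j$ with compact support such that $f(t)\equiv\prod_jf_j(t_j)$ vanishes on $\mathcal T$. The density of $T$ is positive, so $\eta\equiv\E f(T)/3>0$. Applying Lemma \ref{lem:approx} to each factor gives a bounded function $g(\theta)=\prod_jg_j(\theta_j)$ with $\sup_t|q_t(g)-f(t)|\le\eta$. Then $q_t(g)\le\eta$ on $\mathcal T$, while $\pi(g)=\E\,q_T(g)\ge2\eta$.

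For small $\lambda>0$, the function $c\equiv1+\lambda(g-\eta)$ is positive, has $\pi(\log c)>0$, and has $q_t(c)\le1$ on $\mathcal T$. Lemma \ref{lem:gain} proves the claim.

\medskip\noindent\textbf{Corollary \ref{cor:lc}.} Let $\kappa$, $V$ and $\overline V$ correspond to $\pi_0$ and a value $a>0$. Let $\rho_a$ be the density of $\pi_0*\mathcal N(0,1/a)$. Then $\log\rho_a(y)=\kappa(ay)-ay^2/2$ up to a constant, so
\[
(\log\rho_a)''(y)=a\{V(ay)-1\}.
\]
Hence $\overline V\le1$ exactly when $\rho_a$ is log-concave. If $\pi_0$ is log-concave, so is every $\rho_a$, and (iv) holds for every full-rank design.

Conversely, consider designs with $a_j=a$ for all $j$. Condition (iv) reads $\lambda_{\min}(R)\ge1-1/\overline V$, and $\lambda_{\min}(R)$ can be arbitrarily small. So every $\rho_a$ is log-concave, and so is their weak limit $\pi_0$ as $a\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:high}(a)}

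Write $V$ for the common $V_j$, and $J\equiv R-I$, so that $\|J\|\le1/\varepsilon$. All constants depend only on $(\pi_0,a,\varepsilon)$.

\medskip\noindent\textbf{Step 1: a polynomial that detects instability.} Choose a compact interval $B$ with $\Prob(T_1\notin B)\le\varepsilon/2$. Choose a continuous, compactly supported $U$ with $0\le U\le V$ and $U=V$ on $B$. Let $v_0\equiv\min_BV>0$ and
\[
U_t\equiv\diag(U(t_j)),\qquad M(t)\equiv U_t^{1/2}JU_t^{1/2}.
\]
The spectrum of $M(t)$ lies in a fixed interval $[-C,C]$, and we may take $C>1+\varepsilon v_0$. If $H(t)\succeq0$, then $M(t)\succeq-I$, because $U\le V$.

For any $t$, there is a subspace of dimension at least $N_\varepsilon(t)-\#\{j:t_j\notin B\}$ whose vectors $x$ are supported on $\{j:t_j\in B\}$ and satisfy $x^\top H(t)x\le-\varepsilon\|x\|^2$. Putting $y_j=x_j/\sqrt{V(t_j)}$ gives $y^\top(I+M(t))y\le-\varepsilon v_0\|y\|^2$. By \eqref{eq:index}, the expected number of eigenvalues of $M(T)$ in $[-C,-1-\varepsilon v_0]$ is at least $\varepsilon p/2$.

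By the Weierstrass theorem, there is a polynomial $P$ that is nonnegative on $[-C,C]$, at least $1$ on $[-C,-1-\varepsilon v_0]$, and at most $\varepsilon/8$ on $[-1,C]$. Let $k$ be its degree. Then $\Phi(t)\equiv\tr\,P(M(t))=\tr\,P(U_tJ)$ satisfies
\begin{equation}\label{eq:Phi}
\Phi(t)\le\varepsilon p/8\quad\text{if }H(t)\succeq0,\qquad\E\,\Phi(T)\ge\varepsilon p/2 .
\end{equation}

\noindent\textbf{Step 2: linearization in each coordinate.} Expand $\tr\,P(\diag(\xi)J)$ as a polynomial in $\xi_1,\dots,\xi_p$. In each monomial $\prod_j\xi_j^{r_j}$, replace every factor with $r_j\ge1$ by a new variable $y_{j,r_j}$. This gives a function $\widehat\Phi(y)$ that is affine in each block $y_j=(y_{j,1},\dots,y_{j,k})$. It equals $\Phi(t)$ when $y_{j,r}=U(t_j)^r$.

We claim that, on the cube $\{|y_{j,r}|\le L\}$, changing one block changes $\widehat\Phi$ by at most a constant $C_L$ that does not depend on $p$ or on the design. Let $\rho\equiv2L+1$ and $\xi_j\equiv\rho e^{\mathrm i\omega_j}$, where the $\omega_j$ are independent with densities
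\[
\frac1{2\pi}\Big(1+2\sum_{r=1}^ky_{j,r}\,\rho^{-r}\cos r\omega\Big),\qquad\omega\in[0,2\pi).
\]
These are nonnegative, since $2L\sum_{r\ge1}\rho^{-r}=1$. They give $\E\,\xi_j^r=y_{j,r}$ for $1\le r\le k$. Hence
\[
\widehat\Phi(y)=\E\,\tr\,P(\diag(\xi)J).
\]
The matrix $\diag(\xi)J$ has norm at most $\rho/\varepsilon$. Changing one $\xi_j$ perturbs it by a rank-one matrix of norm at most $2\rho/\varepsilon$. By telescoping, the trace of its $r$th power changes by at most $2r(\rho/\varepsilon)^r$. This proves the claim.

Since $\widehat\Phi$ is affine in each block, it also follows, for $L\ge1$, that
\begin{equation}\label{eq:lip}
|\widehat\Phi(y)-\widehat\Phi(y')|\le C_L\,p\,\max_{j,r}|y_{j,r}-y'_{j,r}|\qquad\text{on the cube.}
\end{equation}

\noindent\textbf{Step 3: estimating $\Phi(t)$ from $\theta$.} Put $L_0\equiv1+\max(1,\sup U)^k$, and choose $\eta\in(0,1]$ with $C_{L_0}\eta\le\varepsilon/8$. Lemma \ref{lem:approx} gives bounded functions $g_1,\dots,g_k$ such that the mean of $g_r(\theta_j)$ under $q_t$ is within $\eta$ of $U(t_j)^r$ for all $t$. Define
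\[
\Gamma(\theta)\equiv\widehat\Phi\big((g_r(\theta_j))_{j,r}\big).
\]
By independence, $q_t(\Gamma)$ is $\widehat\Phi$ evaluated at these means. So \eqref{eq:lip} with $L=L_0$ gives $|q_t(\Gamma)-\Phi(t)|\le\varepsilon p/8$. Using \eqref{eq:Phi} and $\pi=\E\,q_T$,
\[
q_t(\Gamma)\le\varepsilon p/4\quad\text{if }H(t)\succeq0,\qquad\pi(\Gamma)\ge3\varepsilon p/8 .
\]

\noindent\textbf{Step 4: the reweighting.} Let $L_1\equiv\max_r\sup|g_r|$ and $d\equiv C_{L_1}$. By Step 2, changing one coordinate of $\theta$ changes $\Gamma$ by at most $d$. The bounded differences inequality \citep{McD} gives $\log q_t(e^{\lambda\Gamma})\le\lambda q_t(\Gamma)+\lambda^2d^2p/8$. Apply Lemma \ref{lem:gain} with $c=e^{\lambda\Gamma}$ and $\lambda=\varepsilon/(2d^2)$:
\[
\Delta(Q)\ge\frac{\lambda\varepsilon p}8-\frac{\lambda^2d^2p}8=\frac{\varepsilon^2}{32d^2}\,p .
\]
\qed

\subsection{Proof of Theorem \ref{thm:high}(b)}

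Write $R=X^\top X$, where $X$ has independent columns uniform on $S^{n-1}$. Let $\nu$ be the law of $T_1$.

\medskip\noindent\textbf{Step 1: discretization.} Choose disjoint bounded open intervals $B_1,\dots,B_k$, of total $\nu$-mass at least $1-\varepsilon/8$, on each of which $1/V$ varies by at most $\varepsilon/2$. Choose $\beta_i\in(0,\nu(B_i))$ with $\sum_i\beta_i\ge1-\varepsilon/4$.

A \emph{labelling} $\mathcal I$ is a family of disjoint sets $I_1,\dots,I_k\subseteq\{1,\dots,p\}$ with $|I_i|=\lfloor\beta_ip\rfloor$. It \emph{fits} $t$ if $t_j\in B_i$ whenever $j\in I_i$. Let $H^{\mathcal I}$ be the principal submatrix of $R-I$ on the labelled indices, with $\sup_{B_i}(1/V)$ added to the diagonal entries in $I_i$. If $\mathcal I$ fits $t$, then $H^{\mathcal I}$ exceeds the corresponding submatrix of $H(t)$ by a diagonal matrix with entries in $[0,\varepsilon/2]$.

With probability tending to one, some labelling fits $T$, and we choose one as a function of $T$ alone. By interlacing, its matrix has at least $N_\varepsilon(T)-\varepsilon p/4-k$ eigenvalues below $-\varepsilon/2$. Now $T$ is independent of $X$, and the law of the spectrum of $H^{\mathcal I}$ does not depend on $\mathcal I$. So, for large $p$ and any fixed $\mathcal I$, the expected number of eigenvalues of $H^{\mathcal I}$ below $-\varepsilon/2$ is at least $\varepsilon p/2$. The set $\mathcal A$ of matrices $X$ for which this number is at least $\varepsilon p/4$ therefore has probability at least $\varepsilon/4$.

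\medskip\noindent\textbf{Step 2: no labelling fits a stable point.} Fix $\mathcal I$, and let $\mathcal B$ be the set of matrices for which $H^{\mathcal I}\succeq0$. Take $X\in\mathcal A$ and $X'\in\mathcal B$. Let $x$ be a unit eigenvector of $H^{\mathcal I}(X)$ with eigenvalue below $-\varepsilon/2$, padded with zeros. Then $\|Xx\|^2\le1$ and $\|X'x\|^2\ge\|Xx\|^2+\varepsilon/2$, so
\[
\|(X-X')x\|\ge\sqrt{1+\varepsilon/2}-1\ge\varepsilon/5 .
\]
Summing over orthonormal eigenvectors gives $\|X-X'\|_F^2\ge\varepsilon^3p/100$.

The manifold $(S^{n-1})^p$ has Ricci curvature $n-2$. Hence a $1$-Lipschitz function $f$ on it satisfies $\E e^{\lambda(f-\E f)}\le e^{\lambda^2/(2(n-2))}$ for all real $\lambda$ \citep{Led}. Applying this to the distance from $\mathcal A$, with both signs of $\lambda$, gives
\[
\Prob(\mathcal A)\,\Prob(\mathcal B)\le\exp\{-(n-2)\varepsilon^3p/400\}.
\]
There are at most $(k+1)^p$ labellings, and $n\to\infty$. So, with probability tending to one, no $H^{\mathcal I}$ is positive semidefinite. On this event no labelling fits a stable $t$. Thus each stable $t$ has an index $i$ with $\#\{j:t_j\in B_i\}\le\beta_ip$. Let $i(Y)$ be the first such index for $t(Y)$.

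\medskip\noindent\textbf{Step 3: the reweighting.} Choose continuous $f_i$ with $0\le f_i\le\mathbf 1_{B_i}$ and $\nu(f_i)>\beta_i$. By Lemma \ref{lem:approx}, after subtracting a constant, there is a bounded $g_i$ with $\pi_0(g_i)>0$ such that the mean of $g_i(\theta_j)$ under $q_t$ is at most $f_i(t_j)-\beta_i$. Put $c_i\equiv1+\lambda g_i$. For small $\lambda>0$ and some $\delta>0$, every $i$ has $c_i\ge1/2$ and $\pi_0(\log c_i)\ge2\delta$.

For $i=i(Y)$, the means of $c_i(\theta_1),\dots,c_i(\theta_p)$ under $Q_Y$ have average at most one, and so have product at most one. Hence $Q'_Y\ge cQ_Y$, where $c(\theta)\equiv\min_i\prod_jc_i(\theta_j)$. Under $\pi$, $\log c$ is the minimum of $k$ sums of bounded i.i.d.\ variables. So $\pi(\log c)\ge2\delta p-O(\sqrt p)$, and Lemma \ref{lem:gain} finishes the proof. \qed

\section{Technical work for the illustrative example}

We rescale to $u=\sqrt{1+a}\,\theta$ and $z=t/\sqrt{1+a}$, and put
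\[
\ell\equiv\log\frac{1-w}w+\frac12\log(1+a),\qquad\varsigma(y)\equiv\frac1{1+e^{-y}},\qquad\gamma(z)\equiv\varsigma(z^2/2-\ell).
\]
The prior of each $u_j$ is $(1-w)\delta_0+w\mathcal N(0,1+a)$. Each factor of $q_t$ has the form
\[
q^z\equiv(1-\gamma(z))\,\delta_0+\gamma(z)\,\mathcal N(z,1),\qquad\text{with}\quad V=\frac a{1+a}\big\{\gamma+\gamma(1-\gamma)z^2\big\}.
\]

\subsection{The critical value: proof of Theorem \ref{thm:ss}(a)}

Substituting $y=z^2/2-\ell$ gives
\begin{equation}\label{eq:Vbar}
\overline V(a)=\frac a{1+a}\,\sup_{y\in\R}\big\{\varsigma(y)+2\varsigma'(y)(y+\ell)\big\}\ \ge\ \frac a{1+a}\cdot\frac{1+\ell}2 .
\end{equation}
Including the values $y<-\ell$ is harmless, because the expression is below one there and tends to one as $y\to\infty$. The supremum is finite, at least one, and convex and nondecreasing in $\ell$. The stated properties of $\overline V$ follow. For nonsingular $R\neq I$ we have $\lambda_{\min}(R)\in(0,1)$, and condition (iv) of Theorem \ref{thm:mf} reads $\overline V(a)\le1/(1-\lambda_{\min}(R))$. \qed

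\subsection{The order of the gain: proof of Theorem \ref{thm:ss}(b)}

As $a\to\infty$, we have $\ell\sim\frac12\log a$ and $e^{-\ell}\asymp a^{-1/2}$. Let
\[
\chi(z)\equiv-\log\gamma(z)=\log(1+e^{\ell-z^2/2}).
\]
For large $a$ we have $0\le\chi\le\ell+1$. On $|z|\ge2\sqrt\ell$, each of $\chi$, $|\chi'|$ and $|\chi''|$ is at most $(1+z^2)e^{-z^2/4}$, so all three tend to zero uniformly there. The mean of $q^z$ is $z+\chi'(z)$, and its centered cumulant generating function is
\begin{equation}\label{eq:cgf}
y\mapsto y^2/2+\chi(z+y)-\chi(z)-y\chi'(z).
\end{equation}
Suppose $z\in\R^p$ satisfies the first-order condition in \eqref{eq:stable}. By Lemma \ref{lem:mf}, replacing the factors $q^{z_j}$ by $q'_j$ changes the KL objective by
\begin{equation}\label{eq:change}
\sum_j\K(q'_j\|q^{z_j})+\frac a{2(1+a)}\,d^\top(R-I)\,d,
\end{equation}
where $d$ is the change in the mean of $u$.

\medskip\noindent\textbf{Step 1: reports that do occur.} Let $\lambda\equiv\lambda_{\min}(R)$ and $L\equiv4\sqrt{\ell/\lambda}$. We claim that, for large $a$, \eqref{eq:cgf} is at most $(1+\lambda)y^2/2$ whenever $z=0$ or $|z|\ge L$.

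For $z=0$ it equals $\log(1-\gamma+\gamma e^{y^2/2})\le y^2/2$. For $|z|\ge L$ and $|y|\le|z|/2$, Taylor's theorem bounds the terms in $\chi$ by $o(1)y^2$. For $|y|>|z|/2\ge L/2$, they are at most $\ell+1+o(1)|y|\le(\lambda/4+o(1))y^2$. This proves the claim.

The Donsker-Varadhan inequality now gives $d_j^2/2\le(1+\lambda)\K(q'_j\|q^{z_j})$. If every $z_j$ is zero or at least $L$ in absolute value, \eqref{eq:change} is therefore at least
\[
\{1-(1-\lambda)(1+\lambda)\}\sum_j\K(q'_j\|q^{z_j})=\lambda^2\sum_j\K(q'_j\|q^{z_j}).
\]
Since $W$ has rank $p$, such a $z$ satisfies the first-order condition for some $Y$. It is the unique global optimizer for that $Y$.

\medskip\noindent\textbf{Step 2: the upper bound.} Let $\zeta\sim\mathcal N(0,a)$, and let $\zeta'$ equal $\zeta$ if $|\zeta|\ge L$ and $L$ otherwise. Draw the $z_j$ independently, equal to $0$ with probability $1-w$ and distributed as $\zeta'$ otherwise. The resulting mixture of reports is a product. Each of its factors is at least
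\[
(1-w)(1-\gamma(0))\,\delta_0+w\,\gamma(L)\,\E\,\mathcal N(\zeta',1).
\]
Both $-\log(1-\gamma(0))$ and $-\log\gamma(L)$ are at most $e^{-\ell}$. Also $\mathcal N(0,1+a)=\E\,\mathcal N(\zeta,1)$. Proposition \ref{prop}(i) and joint convexity of $\K$ give
\[
\Delta\le p\big\{e^{-\ell}+\tfrac12\E(\zeta-\zeta')^2\big\}\le p\big\{e^{-\ell}+2L^3/\sqrt a\big\}=O(\ell^{3/2}/\sqrt a).
\]

\noindent\textbf{Step 3: reports that never occur.} Say $R_{12}\neq0$, and let $\eta\equiv R_{12}^2/20$. We show that, for large $a$, no global optimizer has
\begin{equation}\label{eq:gap}
|z_1-\sqrt{2\ell}|\le\eta\sqrt\ell\qquad\text{and}\qquad|z_2|\ge2\sqrt\ell .
\end{equation}
Under \eqref{eq:gap}, $|z_1^2/2-\ell|\le2\eta\ell$. So both $\delta_0$ and $\mathcal N(z_1,1)$ have divergence at most $2\eta\ell+\log2$ from $q^{z_1}$. Their means differ by $z_1$, so one of them, taken as $q_1'$, gives $\sqrt\ell/2\le|d_1|\le2\sqrt\ell$.

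Let $q'_2$ be Gaussian with variance one, with its mean chosen so that $d_2=-aR_{12}d_1/(1+a)$. Then
\[
\K(q'_2\|q^{z_2})=\chi(z_2)+\tfrac12\{d_2+\chi'(z_2)\}^2=d_2^2/2+o(\ell).
\]
Leave the other factors unchanged. The quadratic term in \eqref{eq:change} equals $-d_2^2$, so \eqref{eq:change} is at most $(2\eta-R_{12}^2/8+o(1))\ell<0$. Thus $z$ is not a global optimizer.

\medskip\noindent\textbf{Step 4: the lower bound.} Define
\[
B\equiv\{|u_1-\sqrt{2\ell}|\le\eta\sqrt\ell/2,\ |u_2|\ge6\sqrt\ell\},\qquad B'\equiv\{0<|u_1|\le7\sqrt\ell\},
\]
\[
c\equiv1+e^{\eta^2\ell/16}\,\mathbf 1_B-\tfrac12\mathbf 1_{B'} .
\]
Let $q$ be a global optimizer with parameter $z$, and let $a$ be large. If $|z_2|<2\sqrt\ell$ or $|z_1|>6\sqrt\ell$, then $q(B)\le2e^{-8\ell}$, and so $q(c)\le1+e^{-\ell}$. In the remaining case, Step 3 gives $|z_1-\sqrt{2\ell}|>\eta\sqrt\ell$. Then $q(B)\le\gamma(z_1)e^{-\eta^2\ell/8}$ and $q(B')\ge\gamma(z_1)/2$, so $q(c)\le1$.

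Lemma \ref{lem:gain} now yields
\[
\Delta\ge\frac{\eta^2\ell}{16}\,\pi(B)-\pi(B')\log2-e^{-\ell}.
\]
Both $\pi(B)$ and $\pi(B')$ are of order $\sqrt{\ell/a}$, so the right side is of order $\ell^{3/2}/\sqrt a$. \qed

\subsection{High dimensions: proof of Theorem \ref{thm:ss}(c)}

Let $J\equiv R-I$ and $\lambda\equiv1/(4+\Lambda)$. Given $\theta_1\neq0$, the variable $T_1/\sqrt{1+a}$ is $\mathcal N(0,a)$, so $\gamma\ge1/2$ with conditional probability tending to one as $a\to\infty$. Together with \eqref{eq:Vbar}, this shows that for large $a$,
\[
\Prob\big(V(T_1)\ge1/4\big)\ge w/2,\qquad\overline V\ge8/(\lambda sw).
\]
Fix such an $a$. Let $\Xi$ be the diagonal matrix with entries $\mathbf 1\{V(T_k)\ge1/4\}$. Let $\zeta_j\equiv\mathbf 1\{V(T_j)\ge\overline V/2\}$, and let $\beta\equiv\E\,\zeta_j>0$. Define
\[
x_j\equiv(I-\lambda\Xi J)e_j,\qquad S_j\equiv\|\Xi Je_j\|^2,\qquad M\equiv\sum_j\zeta_jx_jx_j^\top .
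\]
Because $J_{jj}=0$, the variable $S_j$ is independent of $T_j$, and
\[
x_j^\top H(T)x_j\le\frac1{V(T_j)}-2\lambda S_j+\lambda^2(4+\Lambda)S_j=\frac1{V(T_j)}-\lambda S_j .
\]
Since $\sum_j\E S_j\ge swp/2$, it follows that
\[
\E\,\tr(H(T)M)\le\beta p\,(2/\overline V-\lambda sw/2)\le-\beta\lambda swp/4 .
\]
Also $0\preceq M\preceq4I$, since $\lambda\|J\|\le1$. So the negative part of $H(T)$ has expected trace at least $\beta\lambda swp/16$. As $H\succeq-I$, that trace is at most $\varepsilon p+N_\varepsilon(T)$. Thus \eqref{eq:index} holds with $\varepsilon=\min(1/\Lambda,\beta\lambda sw/32)$, and Theorem \ref{thm:high}(a) gives $\Delta\ge\delta p$.

For the upper bound, take $Y=0$. At $z=0$ we have $\K(q'_j\|q^0)\ge d_j^2/2$, so \eqref{eq:change} shows that $z=0$ is the unique optimizer for every design. Hence $\Delta\le\K(\pi\|q_0)$, which is a constant times $p$.

Finally, consider uniformly random directions with $p/n\to\tau\in(0,\infty)$. Writing the columns as normalized Gaussian vectors, $\|R\|\to(1+\sqrt\tau)^2$ in probability \citep{Gem}. The variables $R_{jk}^2$, $j<k$, are pairwise independent with mean $1/n$ and variance $O(n^{-2})$, so $\|R-I\|_F^2/p\to\tau$ in probability. The preceding argument therefore gives \eqref{eq:index} after halving $\varepsilon$. \qed

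\section{Technical Lemmas}

\begin{lemma}\label{lem:gain}
Let $c>0$ with $\log c\in L^1(\pi)$. If $Q'_x(d\theta)\ge c(\theta)Q_x(d\theta)$ for all $x$, then $r(G,Q')\le r(G,Q)-\pi(\log c)$ for all $G$. Consequently, for any such $c$ and any rule $Q$,
\[
\Delta(Q)\ge\pi(\log c)-\sup_x\log Q_x(c).
\]
\end{lemma}

\begin{proof}
We may assume $r(G,Q)=\K(P_G\|m_G\otimes Q)$ is finite. The density of $P_G$ with respect to $m_G\otimes Q'$ is at most $1/c$ times its density with respect to $m_G\otimes Q$. Take logarithms and integrate against $P_G$, whose $\theta$-marginal is $\pi$. For the second claim, apply the first to $Q^c$ and $c/\sup_xQ_x(c)$, and use $r(G,Q^c)\ge0$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $L$ be real analytic on an open convex set $\Theta$, and let $h_k$ be measures on a closed set $\mathcal S$. Suppose their Laplace transforms converge to $L$ on a set $E\subseteq\Theta$ of positive Lebesgue measure. Then $L$ is, on $\Theta$, the Laplace transform of a measure on $\mathcal S$.
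\end{lemma}

\begin{proof}
The boundary of a convex set is Lebesgue null, so $E$ has a density point $\theta_0$ interior to its convex hull. Choose finitely many $\theta_i\in E$ whose convex hull contains a closed ball of radius $2\rho>0$ about $\theta_0$. Then
\[
e^{\theta_0^\top t+2\rho\|t\|}\le\sum_ie^{\theta_i^\top t}.
\]
So, for large $k$, the integrals of $e^{2\rho\|t\|}$ against $e^{\theta_0^\top t}h_k(dt)$ are bounded. Along a subsequence, these measures converge weakly to $e^{\theta_0^\top t}h(dt)$ for some $h$ on $\mathcal S$, and the transforms converge on the ball of radius $\rho$. On that ball the transform of $h$ is analytic and agrees with $L$ on a set of positive measure, hence everywhere.

The Laplace transform of a nonnegative measure on a half-line is singular at a finite abscissa of convergence \citep[Theorem II.5b]{Wid}. Apply this along each ray from $\theta_0$. Since $L$ is analytic, the transform of $h$ remains finite and equal to $L$ for as long as the ray stays in $\Theta$.
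\end{proof}

\begin{lemma}\label{lem:approx}
Let $\pi_0$ be a non-singular probability measure on $\R$, let $a>0$, and let $q_t(d\theta)=e^{t\theta-a\theta^2/2-\kappa(t)}\pi_0(d\theta)$. For every continuous $f$ with compact support and every $\eta>0$, there is a bounded Borel function $g$ with $\sup_{t\in\R}|q_t(g)-f(t)|\le\eta$.
\end{lemma}

\begin{proof}
Let $O$ be the interior of the convex hull of the support of $\pi_0$. For compact $K\subset O$, the prior has mass on both sides of $K$ at a positive distance from it. So $\sup_{\theta\in K}e^{t\theta-\kappa(t)}$ decays exponentially in $|t|$. Hence $t\mapsto q_t(g)$ belongs to $C_0(\R)$ whenever $g$ is bounded with compact support in $O$.

Suppose a finite signed measure $m$ annihilates all these functions. By Fubini's theorem, $\int e^{t\theta-\kappa(t)}m(dt)=0$ for $\pi_0$-almost every $\theta\in O$. This function of $\theta$ is analytic on $O$ and vanishes on a set of positive Lebesgue measure, so it vanishes on $O$. By uniqueness of Laplace transforms, $m=0$. The Hahn-Banach and Riesz theorems show that the functions $t\mapsto q_t(g)$ are dense in $C_0(\R)$.
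\end{proof}

The last lemma records a standard mean-field calculation; see also \citet{MS}.

\begin{lemma}\label{lem:mf}
Suppose Assumption \ref{A2} holds. A product measure with finite divergence from $\pi_{n,\alpha}$ has finite second moments. The minimum in \eqref{eq:rules} is attained, every minimizer is $q_t$ for some stable $t$, and a minimizer can be chosen measurably in $Y$. If $b=t+(A-D)\mu(t)$ and $q$ is a product measure with finite second moments and mean $\mu(t)+d$, then
\[
\K(q\|\pi_{n,\alpha})-\K(q_t\|\pi_{n,\alpha})=\K(q\|q_t)+\tfrac12d^\top(A-D)d .
\]
\end{lemma}

\begin{proof}
Up to a constant,
\begin{equation}\label{eq:elbo}
\K(q\|\pi_{n,\alpha})=\K(q\|\pi)+\frac\alpha{2\sigma^2}\int\|Y-W\theta\|^2q(d\theta).
\end{equation}
A sum of independent variables is square integrable only if each summand is. Since $W$ has no zero column, the first claim follows. The divergence is finite at $q_0$, is weakly lower semicontinuous, and has weakly compact sublevel sets. Product measures form a weakly closed set, so the minimum is attained.

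Up to a constant,
\[
\log\frac{dq_t}{d\pi_{n,\alpha}}(\theta)=(t-b)^\top\theta+\tfrac12\theta^\top(A-D)\theta .
\]
The matrix $A-D$ has zero diagonal, so the expectation of this function under a product measure is its value at the mean. This gives the displayed identity.

Let $q$ be a minimizer with mean $\bar\mu$, and put $t\equiv b-(A-D)\bar\mu$. With the other factors fixed, the objective is, up to a constant, the divergence of the $j$th factor from that of $q_t$. Hence $q=q_t$. Its mean minimizes $F(\mu)-b^\top\mu$ on an open set, so $t$ is stable. Finally, the pairs $(Y,t)$ for which $q_t$ is a minimizer form a closed set, which admits a Borel selection.
\end{proof}

\end{document}
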